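\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\def\P{{\mathcal P}}
\def\G{{\mathcal G}}
\def\F{{\mathcal F}}
\def\T{{\mathcal T}}
\def\K{{\mathcal K}}
\def\rP{\mathbb{P}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sM{{\mathsf M}}
\def\sH{{\mathsf H}}
\def\sE{{\mathsf E}}
\def\bpi{{\boldsymbol \pi}}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\hx{{\hat x}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Sharp Dimension-Free Rates for Markov-Nash Equilibria in Mean-Field Games with Total-Variation Lipschitz or H\"older Data}
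\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest $\varepsilon$ for which a discounted $N$-agent game with mean-field interaction has an $\varepsilon$-Markov-Nash equilibrium in the sense of Saldi, Ba\c{s}ar, and Raginsky. We show that, under their assumptions, this gap can be positive for every $N\ge2$ and can decay arbitrarily slowly. We then consider weakly continuous games with Polish state space, compact action space, and cost in $[0,1]$, whose data have a prescribed modulus of continuity in the mean-field term with respect to total variation. For every modulus, the gap tends to zero uniformly over all state and action spaces. For Lipschitz and H\"older moduli, we find its worst-case order up to constant factors. With Lipschitz constant $L$ and discount factor $\beta$, the order is $1/N$, $(\log N)/N$, or an explicit slower power of $N$, according as $\beta(1+L)^2$ is below, equal to, or above one. With H\"older exponent $\theta<1$, it is $(\log N)^{-\log\beta/\log\theta}$. The lower bounds apply to all Markov policy profiles, including asymmetric and $N$-dependent ones.
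\end{abstract}

\noindent\textbf{Key words.} Mean-field games, Markov-Nash equilibrium, lower bounds, imperfect recall.

\noindent\textbf{AMS subject classifications.} 91A16, 91A15, 91A10, 93E20.

\section{Introduction}\label{sec1}

Mean-field games, introduced by Huang, Malham\'e, and Caines \cite{HuMaCa06} and by Lasry and Lions \cite{LaLi07}, model competition among many similar agents. One replaces the empirical distribution of the states by a deterministic flow, solves a control problem for a single agent, and gives the resulting policy to everybody. The justification is a law of large numbers for the empirical distribution.

Saldi, Ba\c{s}ar, and Raginsky \cite{SaBaRa18} carry out this program for discrete-time discounted games on Polish spaces. In their solution concept, the \emph{Markov-Nash equilibrium}, both the equilibrium policies and the deviations depend only on time and on the agent's own current state. They prove that $\varepsilon$-Markov-Nash equilibria exist once the number of agents exceeds some $N(\varepsilon)$. Their theorem does not say how large $N(\varepsilon)$ must be, whether it must grow with the state space, or whether a better choice of policies would give $\varepsilon=0$.

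The quantitative results that we know concern policies derived from the mean-field limit. For diffusions in $\mathbb{R}^d$, Carmona and Delarue \cite{CaDe13} obtain the error $O(N^{-1/(d+4)})$. Han et al.~\cite{HaHuLo23} remove the dimension from the exponent by assuming regularity in metrics for which empirical measures converge quickly. Huang and Yang \cite{HuYa21} obtain $O(1/N)$ for linear-quadratic games. In discrete time, Cheng and Jaimungal \cite{ChJa23} give non-asymptotic bounds on Polish spaces, again through convergence of empirical measures. The work closest to ours is that of Yardim et al.~\cite{YaGoHe24}. For finite Lipschitz games, they prove an $O(N^{-1/2})$ bound over a finite horizon. They also prove lower bounds, including one for stationary discounted games, by letting the dynamics amplify the initial fluctuation of the population. Those lower bounds are for the mean-field equilibrium policy, and they do not exclude other, better policies.

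Here we bound the error of the \emph{best} Markov policy profile. We first show that the theorem of \cite{SaBaRa18} admits no rate, whichever profile is used. We then fix a modulus of continuity $\omega$ with respect to total variation. Let $\Delta_N^*(\omega)$ be the worst error of the best profile over all weakly continuous games with this modulus, Polish state space, compact action space, and cost in $[0,1]$. The empirical distribution need not converge in total variation. Nevertheless, we prove that $\Delta_N^*(\omega)\to0$ for every $\omega$. For $\omega(r)=\min\{1,Lr^\theta\}$ and discount factor $\beta$, we prove that
\begin{equation}\label{rates}
\Delta_N^*(\omega)\asymp
\begin{cases}
N^{-1}, & \theta=1,\ \beta(1+L)^2<1,\\
N^{-1}\log N, & \theta=1,\ \beta(1+L)^2=1,\\
N^{-\frac{\log(1/\beta)}{2\log(1+L)}}, & \theta=1,\ \beta(1+L)^2>1,\\
(\log N)^{-\frac{\log\beta}{\log\theta}}, & 0<\theta<1.
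\end{cases}
\end{equation}
We are not aware of an earlier lower bound for this model that covers all Markov profiles.

Several ingredients come from earlier work. Amplification of fluctuations is taken from \cite{YaGoHe24}. Wichardt \cite{Wic08} showed that rewarding a forgetful player for repeating a move can destroy equilibrium. Azrieli and Shmaya \cite[Proposition~5.1]{AzSh13} use zero-sum interactions with large strategy sets to exclude approximate pure equilibria. In our setting the state cannot record an agent's move without also reminding the agent of it. We overcome this by masking the move with the fluctuation of the population. Our upper bound adapts the principle that total-variation stability implies generalization, from Bassily et al.~\cite{Bas16}.

Section~\ref{sec2} defines the game and the Markov-Nash gap. Section~\ref{sec3} contains the lower bounds and Section~\ref{sec4} the upper bound. In Section~\ref{example} we derive \eqref{rates} and give two examples that delimit the upper bound. Section~\ref{conc} describes what remains open.

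\smallskip
\noindent\textbf{Notation.} For a Polish space $\sE$, the set $\P(\sE)$ of Borel probability measures carries the weak topology, and $\|\mu-\nu\|\coloneqq\sup_B|\mu(B)-\nu(B)|$. For $\bz,\bz'\in\sE^N$, we put $e(\bz)\coloneqq\frac1N\sum_i\delta_{z_i}$ and let $d(\bz,\bz')$ be the fraction of coordinates in which $\bz$ and $\bz'$ differ. Thus $\|e(\bz)-e(\bz')\|\le d(\bz,\bz')$. Logarithms are natural. We write $a_N\asymp b_N$ if, for all large $N$, the ratio lies between two positive constants that depend only on $\beta$ and $\omega$.

\section{Finite Player Game and the Markov-Nash Gap}\label{sec2}

Fix $\beta\in(0,1)$. A game $G=(\sX,\sA,p,c,\mu_0)$ consists of a state space, an action space, a kernel $p:\sX\times\sA\times\P(\sX)\to\P(\sX)$, a one-stage cost $c$ on $\sX\times\sA\times\P(\sX)$, and an initial law. A \emph{Markov policy} is a sequence $\pi=(\pi_t)_{t\ge0}$ of stochastic kernels on $\sA$ given $\sX$. The set of Markov policies is $\sM$.

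Under a profile $\bpi=(\pi^1,\dots,\pi^N)\in\sM^N$, the configuration $\bx(t)=(x_1(t),\dots,x_N(t))$ starts from $\mu_0^{\otimes N}$. Put $e_t\coloneqq e(\bx(t))$. Given the past, the agents independently draw
\[
a_i(t)\sim\pi^i_t(\,\cdot\,|x_i(t)),\qquad x_i(t+1)\sim p(\,\cdot\,|x_i(t),a_i(t),e_t).
\]
The cost and the regret of Agent~$i$ are
\[
J_i(\bpi)\coloneqq E\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t),\qquad
R_i(\bpi)\coloneqq J_i(\bpi)-\inf_{\sigma\in\sM}J_i(\bpi_{-i},\sigma).
\]
As in \cite{SaBaRa18}, $\bpi$ is an \emph{$\varepsilon$-Markov-Nash equilibrium} if $R_i(\bpi)\le\varepsilon$ for all $i$.

\begin{definition}
The \emph{Markov-Nash gap} of $G$ with $N$ agents is
$\Delta_N(G)\coloneqq\inf_{\bpi\in\sM^N}\max_iR_i(\bpi)$.
\end{definition}

\subsection{Assumptions}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)>0$.

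\smallskip
\textbf{Assumption~A:}
\begin{itemize}
\item[(a)] $\sX$ is Polish and $\sA$ is a compact metric space.
\item[(b)] $c$ is continuous with values in $[0,1]$, and $p$ is weakly continuous.
\item[(c)] For all $x,a,\mu,\nu$,
\[
|c(x,a,\mu)-c(x,a,\nu)|\le\omega(\|\mu-\nu\|),\qquad
\|p(\,\cdot\,|x,a,\mu)-p(\,\cdot\,|x,a,\nu)\|\le\omega(\|\mu-\nu\|).
\]
\end{itemize}
Let $\G(\omega)$ be the class of games that satisfy Assumption~A, and let
\[
\Delta_N^*(\omega)\coloneqq\sup_{G\in\G(\omega)}\Delta_N(G).
\]
Our bounds are expressed through the function
\[
\varphi(r)\coloneqq r+(1-r)\omega(r)
\]
and its iterates $\varphi_0(r)=r$, $\varphi_{t+1}=\varphi\circ\varphi_t$. A product of nonnegative, nonincreasing, convex functions has the same three properties. Since $1-\varphi(r)=(1-r)(1-\omega(r))$, every $\varphi_t$ is a modulus.

\begin{remark}
Suppose a game with bounded cost satisfies Assumptions~1 and~2 of \cite{SaBaRa18}. After rescaling $c$, it belongs to some $\G(\omega)$. Indeed, the metric $\rho$ used there is dominated by $\|\cdot\|$, and one can take a concave majorant of the moduli in their Assumption~2-(h).
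\end{remark}

\section{Lower Bounds on the Markov-Nash Gap}\label{sec3}

This section has two main results. The first shows that \cite[Theorem~4.1]{SaBaRa18} can be neither made exact nor given a rate.

\begin{theorem}\label{thm:slow}
For every sequence $\varepsilon_N\to0$, there is a game $G$ with countable state space and cost in $[0,1]$ that satisfies Assumptions~1, 2, and~(j) of \cite{SaBaRa18}, such that $\Delta_N(G)>0$ for all $N\ge2$ and $\Delta_N(G)\ge\varepsilon_N$ for all large $N$.
\end{theorem}

The second is quantitative. In it, the modulus is fixed and the game depends on $N$.

\begin{theorem}\label{thm:lower}
For every modulus $\omega$, there are $c_0>0$ and $N_0$, depending only on $\omega$ and $\beta$, with the following property. For each $N\ge N_0$, there is a game in $\G(\omega)$ with finite $\sX$ and $\sA$ in which every $\bpi\in\sM^N$ satisfies
\[
\frac1N\sum_{i=1}^NR_i(\bpi)\ge c_0\sum_{t\ge0}\beta^t\varphi_t(N^{-1/2})^2.
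\]
\end{theorem}

Both constructions impose two conflicting demands. A game of hide-and-seek punishes the population unless its members randomize. A memory test punishes each agent who does randomize. We begin with hide-and-seek.

Let $\sH_K$ be the set of pairs $b=(s,B)$, where $s\in\{\pm1\}^K$ is a hiding place and $B\subset\{\pm1\}^K$ is a search set with $|B|\le2^K/4$. Define the antisymmetric function
\[
\Gamma\bigl((s,B),(s',B')\bigr)\coloneqq1_{\{s\in B'\}}-1_{\{s'\in B\}}.
\]

\begin{lemma}\label{lem:hide}
Let $N\ge2$ and $K\ge8\log(4N)$. Let $b_i=(s_i,B_i)$, $1\le i\le N$, be random elements of $\sH_K$ with any joint law. Put
\[
u_i\coloneqq1-\frac1K\sum_{k=1}^K|Es_i(k)|,\qquad\bar u\coloneqq\frac1N\sum_iu_i.
\]
Then there are deterministic $b_i^*=(s_i^*,B^*)\in\sH_K$ such that
\[
\frac1{N^2}\sum_i\sum_{j\ne i}E\bigl[\Gamma(b_i,b_j)-\Gamma(b_i^*,b_j)\bigr]\ge\frac38-2\bar u.
\]
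\end{lemma}

\begin{proof}
Let $\hat s_j$ be the vector of signs of $Es_j$, with ties broken arbitrarily. The normalized Hamming distance between $s_j$ and $\hat s_j$ has mean $u_j/2$. Let $B^*$ be the union of the closed balls of radius $1/4$ around $\hat s_1,\dots,\hat s_N$. Hoeffding's inequality gives $|B^*|\le Ne^{-K/8}2^K\le2^K/4$. Markov's inequality gives $\rP(s_j\in B^*)\ge1-2u_j$.

By averaging over the cube, we find $s_i^*$ with $\sum_{j\ne i}\rP(s_i^*\in B_j)\le(N-1)/4$. The terms $\Gamma(b_i,b_j)$ sum to zero. Hence the left-hand side is at least $\frac{N-1}N(\frac34-2\bar u)\ge\frac38-2\bar u$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:slow}}

For $n\ge1$, put $\tau_n\coloneqq2^{-n-2}$, $\lambda_n\coloneqq4^{-n}$, and $d_n\coloneqq\frac38\beta\lambda_n\tau_n^2$. Choose integers $2\le N_1<N_2<\cdots$ such that $\varepsilon_N\le d_{n+1}$ for $N>N_n$. It suffices to construct a game with
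\begin{equation}\label{goal}
\Delta_N(G)\ge d_n\qquad\text{whenever }2\le N\le N_n.
\end{equation}
Choose integers $K_n\ge8\log(4N_n)$ and a continuous, odd, nondecreasing function $h:[-1,1]\to[-1,1]$ with $h(1/N_n)=2^{-n}$.

The states are $+1$, $-1$, $\circ$, $\dagger$, the \emph{display states} $(n,b)$ with $b\in\sH_{K_n}$, and the \emph{test states} $(n,k,y)$ with $1\le k\le K_n$ and $y=\pm1$. We call $n$ the level. The law $\mu_0$ gives masses $\frac14,\frac14,\frac12$ to $+1,-1,\circ$. Put $m(\mu)\coloneqq\mu(+1)-\mu(-1)$. An action is a sequence
\[
a=(\alpha,b^1,b^2,\dots)\in\{\pm1\}\times\prod_n\sH_{K_n},\qquad b^n=(s^n,B^n).
\]

From $\circ$, a level $n$ is drawn with probability $2^{-n}$. With probability $\frac12$ the agent then moves to $(n,b^n)$. Otherwise it moves to $(n,k,y)$, where $k$ is uniform and, given $k$, the sign $y$ has mean $s^n(k)h(m(\mu))$. Display and test states lead to $\dagger$. The states $\pm1$ and $\dagger$ are absorbing. The only nonzero costs are
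\[
c((n,b),a,\mu)=\frac12+\lambda_n\sum_{b'}\Gamma(b,b')\mu(n,b'),\qquad
c((n,k,y),a,\mu)=\frac{1-\alpha h(m(\mu))}2.
\]

Let us check the hypotheses of \cite{SaBaRa18}. Give $\sX$ the discrete metric, so that (j) is automatic. The action space is compact, and $c$ and $p$ are continuous. Let $w=n+2$ on level $n$, $w(\circ)=4$, and $w=2$ elsewhere. This is a moment function, and $\int w\,dp(\,\cdot\,|x,a,\mu)$ is independent of $(a,\mu)$ and at most $w(x)$. As $c$ is bounded, Assumption~1 and Assumption~2-(i) follow. The kernel and the test costs are uniformly continuous in $m(\mu)$. The display costs on levels below $n$ involve finitely many point masses of $\mu$, and those on the remaining levels are within $\lambda_n$ of $\frac12$. This gives Assumption~2-(h), with $\rho$ built from the indicators of points.

Now let $2\le N\le N_n$ and fix a profile. Let $b_1,\dots,b_N$ be independent, where $b_i=(s_i,B_i)$ has the law of $b^n$ under $\pi_0^i(\,\cdot\,|\circ)$. The variable $m=m(e_t)$ does not depend on $t$ or on the policies. Given $x_i(0)=\circ$, it is symmetric. It is also nonzero with conditional probability at least $\frac12$, as one sees by fixing all but one of the other initial states. Therefore
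\[
W\coloneqq E\bigl[h(m)^2\,\big|\,x_i(0)=\circ\bigr]\ge\tfrac12h(1/N)^2\ge\lambda_n/2.
\]
Let $\bar\alpha_i(k,y)$ be the mean of $\alpha$ under $\pi_1^i(\,\cdot\,|(n,k,y))$. Since $\Gamma(b,b)=0$, level $n$ contributes to $J_i$ the amount
\[
\beta\Bigl[\tau_n+\frac{\lambda_n\tau_n^2}N\sum_{j\ne i}E\Gamma(b_i,b_j)-\frac{\tau_n}2D_i\Bigr],\qquad
D_i\coloneqq\frac W{K_n}\sum_k\frac{\bar\alpha_i(k,1)-\bar\alpha_i(k,-1)}2\,Es_i(k).
\]
Here $D_i\le W(1-u_i)$.

Let Agent~$i$ deviate by replacing $b^n$ with the $b_i^*$ of Lemma~\ref{lem:hide} and playing $\alpha=ys_i^*(k)$ at $(n,k,y)$. Then $D_i$ becomes $W$, and the other levels are unaffected. The gain, averaged over $i$, is at least
\[
\beta\Bigl[\lambda_n\tau_n^2\Bigl(\frac38-2\bar u\Bigr)+\frac{\tau_n\lambda_n}4\bar u\Bigr]\ge d_n,
\]
because $\tau_n\le\frac18$. This proves \eqref{goal}. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

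The strength of the memory test is governed by the size of the fluctuation $m$. We now amplify this fluctuation by the map $\varphi$ at each step, and we run the test repeatedly without slowing the amplification.

Put $\omega_1\coloneqq\omega(1)$. By concavity, $\omega(r)\ge\omega_1r$, and so $\varphi(r)\ge(1+\omega_1/2)r$ for $r\le\frac12$. Let
\[
r_0\coloneqq\frac{16}{\omega_1\sqrt N},\qquad r_{t+1}\coloneqq\varphi(r_t),\qquad T\coloneqq\max\{t:r_t\le1/25\}.
\]
We take $N$ so large that $T$ is defined and $T\ge1$. For $t<T$ and $m\in[-1,1]$, put
\[
q_t\coloneqq2\omega(r_t),\qquad h_t(m)\coloneqq\sgn(m)\,\omega(\min\{|m|,r_t\}).
\]
Since $r_{t+1}-r_t=(1-r_t)\omega(r_t)$, we have
\begin{equation}\label{hq}
\sum_{t<T}q_t\le\frac1{12},\qquad|h_t|\le\frac{q_t}2,\qquad|h_t(m)-h_t(m')|\le2\omega\Bigl(\frac{|m-m'|}2\Bigr).
\end{equation}
The last bound follows from subadditivity of $\omega$ when $mm'\ge0$, and from concavity otherwise.

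Consider $N$ spins $\xi_i(t)\in\{\pm1\}$, independent and uniform at $t=0$, with average $m_t$. For $t<T$, each spin independently moves from $\xi$ to $\xi'$ with probability
\begin{equation}\label{spin}
\tfrac12\bigl[1+(1-q_t)\xi\xi'+h_t(m)\xi'\bigr],
\end{equation}
evaluated at $m=m_t$. The law of this chain is invariant under permutations of the spins and under a global change of sign.

\begin{lemma}\label{lem:amp}
There is $c_1>0$, depending only on $\omega$, such that $Eh_t(m_t)^2\ge c_1r_{t+1}^2$ for all large $N$ and all $t<T$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

For $t<T$, define the constants
\begin{equation}\label{Wt}
v_t\coloneqq Em_{t+1}^2,\qquad
W_t\coloneqq\frac{N-1}NE\bigl[h_t(m_t)m_{t+1}\bigr],\qquad
\lambda_t\coloneqq\frac{\omega_1W_t}8.
\end{equation}
By \eqref{spin},
\begin{equation}\label{Wt2}
W_t=\frac{N-1}N\Bigl((1-q_t)E[h_t(m_t)m_t]+Eh_t(m_t)^2\Bigr).
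\end{equation}
Both terms are nonnegative, so $\frac12Eh_t(m_t)^2\le W_t\le1$. Let $\T$ consist of either the even or the odd elements of $\{0,\dots,T-1\}$, whichever makes $\sum_{t\in\T}\beta^tW_t$ larger.

We now define the game. Let $K\coloneqq\lceil8\log(4N)\rceil$. A state consists of a clock $t\in\{0,\dots,T+1\}$, a spin $\xi$, and a label. The label is empty, or an element $b\in\sH_K$, or a pair $(k,y)\in\{1,\dots,K\}\times\{\pm1\}$. Initially the clock is $0$, the spin is uniform, and the label is empty. An action is a pair $(\alpha,b)\in\{\pm1\}\times\sH_K$, with $b=(s,B)$. Let $m=m(\mu)$ be the mean spin under $\mu$. The clock advances by one until it reaches $T+1$. The spin and the label change as follows.
\begin{itemize}
\item If $t\ge T$, the spin is unchanged and the new label is empty.
\item If $t<T$ and $t\notin\T$, the spin follows \eqref{spin} and the new label is empty.
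\item If $t\in\T$, a fair coin is tossed. On heads, the spin follows \eqref{spin} and the new label is $b$. On tails, the agent is \emph{tested}: its new label is $(k,y)$, where $k$ is uniform and, given $k$, the pair $(\xi',y)$ has probability
\begin{equation}\label{test}
\tfrac14\bigl[1+(1-q_t)\xi\xi'+h_t(m)\xi'\bigr]+\tfrac14h_t(m)s(k)y.
\end{equation}
\end{itemize}
At a state with clock $t+1$, where $t\in\T$, and spin $\xi'$, the cost is
\[
\frac12+\lambda_t\sum_{b'}\Gamma(b,b')\mu(\text{label}=b')\ \ \text{for label }b,\qquad
\frac12-\frac{\omega_1}4\alpha\bigl(m(\mu)-v_t\xi'\bigr)\ \ \text{for label }(k,y).
\]
All other costs are zero.

The numbers \eqref{test} are nonnegative by \eqref{hq}, and their sum over $y$ is \eqref{spin}. If $h_t(m)$ changes by $\delta$, both \eqref{spin} and \eqref{test} change by $|\delta|/2$ in total variation; for \eqref{test}, this is because $\sum_{\xi',y}|\xi'+s(k)y|=4$. As $|m(\mu)-m(\nu)|\le2\|\mu-\nu\|$, the kernel has modulus $\omega$ by \eqref{hq}. The costs lie in $[0,1]$ and are $\omega_1$-Lipschitz in total variation. Hence the game belongs to $\G(\omega)$.

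Under every profile, the spins form the chain described above. At a time $t\in\T$ all labels are empty, so an agent's action depends only on its spin. Thus the expected cost at time $t+1$ depends only on the policies at times $t$ and $t+1$. These pairs of times are disjoint, and we may treat them separately.

Fix a profile and $t\in\T$. Let $b_i=(s_i,B_i)$ be the choice of Agent~$i$ at time $t$, and define $u_i$ as in Lemma~\ref{lem:hide}. Write $\xi_i=\xi_i(t)$, $\xi_i'=\xi_i(t+1)$, and $h=h_t(m_t)$. With $\alpha_i$ the sign played at time $t+1$, put
\[
D_i\coloneqq E\bigl[\alpha_i(m_{t+1}-v_t\xi_i')\,\big|\,\text{Agent~$i$ is tested}\bigr].
\]

\begin{lemma}\label{lem:test}
We have $D_i\le W_t(1-u_i/2)$. If $s_i$ is deterministic and $\alpha_i=ys_i(k)$, then $D_i=W_t$.
\end{lemma}

\begin{proof}
Let $\bar\alpha(\xi',k,y)\in[-1,1]$ be the mean of $\alpha_i$ at the corresponding state, and let $m^\circ\coloneqq m_{t+1}-\xi_i'/N$. Given the spins at time $t$, the variable $m^\circ$ is independent of the action and the next state of Agent~$i$. We split $D_i$ according to the two terms of \eqref{test}.

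The first term contributes $E[f(\xi_i')(m_{t+1}-v_t\xi_i')]$, where $f$ is the average of $\bar\alpha$ over $k$ and $y$. This vanishes, because $f$ is affine on $\{\pm1\}$, $Em_{t+1}=E\xi_i'=0$, and $E[\xi_i'm_{t+1}]=v_t$. The second term gives
\[
D_i=\frac1K\sum_k\Bigl(A_kE[hs_i(k)m^\circ]-A_k'\bigl(v_t-\tfrac1N\bigr)E[hs_i(k)]\Bigr),
\]
where $A_k\coloneqq\frac14\sum_{\xi',y}y\,\bar\alpha(\xi',k,y)$ and $A_k'\coloneqq\frac14\sum_{\xi',y}\xi'y\,\bar\alpha(\xi',k,y)$ lie in $[-1,1]$.

Write $E[s_i(k)|\xi_i]=\bar s_k+\tilde s_k\xi_i$. Then $\bar s_k=Es_i(k)$ and $|\bar s_k|+|\tilde s_k|\le1$. Sign symmetry gives $Eh=E[h\xi_im^\circ]=0$. Exchangeability gives $E[hm^\circ]=W_t$, $E[h\xi_i]=E[hm_t]$, and $v_t-\frac1N=\frac{N-1}NE[\xi_1'\xi_2']$. Hence
\begin{equation}\label{Di}
D_i=\frac1K\sum_k\bigl(A_k\bar s_kW_t-A_k'\tilde s_kW_t'\bigr),\qquad W_t'\coloneqq\frac{N-1}NE[\xi_1'\xi_2']\,E[hm_t].
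\end{equation}
A spin flips at step $l$ with probability at most $q_l$. By \eqref{hq}, the product $\xi_1'\xi_2'$ differs from $\xi_1(0)\xi_2(0)$ with probability at most $\frac16$. Thus $|E\xi_1'\xi_2'|\le\frac13\le(1-q_t)/2$, and \eqref{Wt2} yields $|W_t'|\le W_t/2$. Therefore
\[
D_i\le\frac{W_t}K\sum_k\Bigl(|\bar s_k|+\frac{1-|\bar s_k|}2\Bigr)=W_t(1-u_i/2).
\]
For the second claim, \eqref{Di} applies with $A_k=\bar s_k=s_i(k)$ and $\tilde s_k=0$.
\end{proof}

The expected cost of Agent~$i$ at time $t+1$ is
\[
\frac12+\frac{\lambda_t}{4N}\sum_{j\ne i}E\Gamma(b_i,b_j)-\frac{\omega_1}8D_i.
\]
Let the agent deviate to the $b_i^*$ of Lemma~\ref{lem:hide} at time $t$ and to $\alpha_i=ys_i^*(k)$ at time $t+1$. By Lemmas~\ref{lem:hide} and~\ref{lem:test}, the gain averaged over $i$ is at least
\[
\frac{\lambda_t}4\Bigl(\frac38-2\bar u\Bigr)+\frac{\omega_1W_t}{16}\bar u=\frac{3\omega_1}{256}W_t.
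\]
One Markov policy makes these deviations for all $t\in\T$. By the choice of $\T$ and Lemma~\ref{lem:amp},
\[
\frac1N\sum_iR_i(\bpi)\ge\frac{3\omega_1}{512}\sum_{t<T}\beta^{t+1}W_t\ge\frac{3\omega_1c_1}{1024}\sum_{t=1}^T\beta^tr_t^2.
\]

It remains to extend the sum to all $t\ge0$. The term $t=0$ is at most $1/\beta$ times the term $t=1$. The terms $t>T$ add up to at most $\beta^T/(1-\beta)$. This is at most a constant times the term $t=T$, since $r_T\ge\min\{r:\varphi(r)\ge1/25\}>0$. Finally, $r_t\ge\varphi_t(N^{-1/2})$, and the theorem follows. \qed

\section{Existence of Dimension-Free Approximate Markov-Nash Equilibria}\label{sec4}

We turn to the upper bound. Define
\[
\delta_t(N)\coloneqq\min\bigl\{N\varphi_t(1/N)^2,\ \varphi_t(N^{-1/3})^{1/2}\bigr\}.
\]
Since $1/N\le\varphi_t(1/N)\le\varphi_t(N^{-1/3})\le1$, we have
\begin{equation}\label{small}
\varphi_t(1/N)\le\delta_t(N)\le1.
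\end{equation}

\begin{theorem}\label{thm:upper}
Let $G\in\G(\omega)$, $N\ge1$, and $\eta>0$. There is a weakly continuous $\pi\in\sM$ such that $(\pi,\dots,\pi)$ is an $\varepsilon$-Markov-Nash equilibrium with
\[
\varepsilon=\eta+\frac{24}{(1-\beta)^2}\sum_{t\ge0}\beta^t\delta_{t+1}(N).
\]
In particular, $\Delta_N^*(\omega)\to0$ for every modulus $\omega$.
\end{theorem}

The empirical distribution may stay far from every deterministic measure, so we do not pass to a limit. We show instead that an agent's own state tells it little about how $c$ and $p$ fluctuate. The agent therefore faces, approximately, a Markov decision process in which $c$ and $p$ are averaged over the law of $e_t$. A fixed point of this averaged problem gives $\pi$.

For $\pi\in\sM$, let $\bz(t)$ denote the configuration under $(\pi,\dots,\pi)$. The first proposition provides the fixed point.

\begin{proposition}\label{prop:fix}
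There are a weakly continuous $\pi\in\sM$ and continuous functions $V_t:\sX\to[0,1/(1-\beta)]$, $t\ge0$, such that
\[
g_t(x,a,\mu)\coloneqq c(x,a,\mu)+\beta\int V_{t+1}(y)\,p(dy|x,a,\mu),\qquad\bar g_t(x,a)\coloneqq Eg_t\bigl(x,a,e(\bz(t))\bigr)
\]
satisfy $\bar g_t(x,a)\ge V_t(x)$ everywhere and
\[
\sum_{t\ge0}\beta^t\sup_x\int\bigl(\bar g_t(x,a)-V_t(x)\bigr)\pi_t(da|x)\le\eta.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fix}.
\end{proof}

Fix this $\pi$ and any $\sigma\in\sM$. We add to the system $\bz(t)$ a \emph{probe}, which is an extra agent that does not enter the empirical distribution. Its initial state $\hx(0)\sim\mu_0$ is independent of $\bz(0)$. Using independent randomness, it draws
\[
\hat a(t)\sim\sigma_t(\,\cdot\,|\hx(t)),\qquad\hx(t+1)\sim p\bigl(\,\cdot\,|\hx(t),\hat a(t),e(\bz(t))\bigr).
\]
Let $P_t$ be the transition operator of the Markov chain $(\hx(t),\bz(t))$. We say that a measurable $U:\sX\times\sX^N\to[0,1]$ \emph{has modulus $\psi$} if $|U(x,\bz)-U(x,\bz')|\le\psi(d(\bz,\bz'))$ for all $x,\bz,\bz'$. Define
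\[
\psi_0\coloneqq\varphi,\qquad1-\psi_{k+1}\coloneqq(1-\omega)(1-\psi_k\circ\varphi).
\]

\begin{lemma}\label{lem:prop}
Each $\psi_k$ is a modulus, and $\psi_k\le2\varphi_{k+1}$. If $U$ has modulus $\psi_k$, then $P_tU$ has modulus $\psi_{k+1}$.
\end{lemma}

\begin{proof}
The function $\psi_k$ is a modulus for the same reason as $\varphi$. Put $\Pi_k\coloneqq\prod_{l<k}(1-\omega\circ\varphi_l)$. Induction gives $1-\psi_k=(1-\varphi_{k+1})\Pi_k$ and $1-\varphi_k(r)=(1-r)\Pi_k(r)$. Hence $1-\psi_k\ge(1-\varphi_{k+1})^2$, and so $\psi_k\le2\varphi_{k+1}$.

Fix $x,\bz,\bz'$ and let $r=d(\bz,\bz')$. Starting from $(x,\bz)$ or from $(x,\bz')$, the $N+1$ next states are independent. For the probe, and for each $j$ with $z_j=z_j'$, the two laws of the next state are within $\omega(r)$ in total variation. Couple the $N+1$ pairs optimally and independently. The two probes then differ with probability at most $\omega(r)$. This event is independent of the distance between the next configurations, whose mean is at most $\varphi(r)$. By Jensen's inequality,
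\[
|P_tU(x,\bz)-P_tU(x,\bz')|\le\omega(r)+(1-\omega(r))\psi_k(\varphi(r))=\psi_{k+1}(r).\qedhere
\]
\end{proof}

The next proposition takes the place of the law of large numbers.

\begin{proposition}\label{prop:dec}
Let $g:\sX\times\sA\times\P(\sX)\to[0,1]$ be continuous, with $|g(x,a,\mu)-g(x,a,\nu)|\le\omega(\|\mu-\nu\|)$. Fix $T\ge0$ and put $\bar g(x,a)\coloneqq Eg(x,a,e(\bz(T)))$. Then, under the profile $(\sigma,\pi,\dots,\pi)$,
\[
\bigl|Eg(x_1(T),a_1(T),e_T)-E\bar g(x_1(T),a_1(T))\bigr|\le12\sum_{k=0}^T\delta_{k+1}(N).
\]
\end{proposition}

\begin{proof}
We first replace Agent~1 by the probe. Let $Y\coloneqq(\hx(T),\hat a(T))$, and let $f$ be either $g$ or $\bar g$. Put $U_T(x,\bz)\coloneqq\int f(x,a,e(\bz))\sigma_T(da|x)$ and $U_t\coloneqq P_tU_{t+1}$. Since $\omega\le\psi_0$, Lemma~\ref{lem:prop} shows that $U_t$ has modulus $\psi_{T-t}$.

Given $\bx(t)$, form $\tilde\bx$ from $\bx(t+1)$ by redrawing the first coordinate independently, with $\pi_t$ in place of $\sigma_t$. Then $U_t(x_1(t),\bx(t))=E[U_{t+1}(x_1(t+1),\tilde\bx)|\bx(t)]$. Therefore
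\[
\bigl|EU_{t+1}(x_1(t+1),\bx(t+1))-EU_t(x_1(t),\bx(t))\bigr|\le\psi_{T-t-1}(1/N).
\]
In the same way, $|EU_0(x_1(0),\bx(0))-EU_0(\hx(0),\bz(0))|\le\psi_T(1/N)$. Summing and using \eqref{small}, we obtain
\begin{equation}\label{probe}
\bigl|Ef(x_1(T),a_1(T),e_T)-Ef(Y,e(\bz(T)))\bigr|\le\sum_{k=0}^T\psi_k(1/N)\le2\sum_{k=0}^T\delta_{k+1}(N).
\end{equation}

Next we separate the probe from the population, one time step at a time. Let $\F_t$ be generated by $\bz(0),\dots,\bz(t)$, and let $\F_{-1}$ be trivial. For $-1\le t\le T$, let $\kappa_t$ be the conditional law of $Y$ given $\F_t$. For fixed $y\in\sX\times\sA$, let $F_t(y)$ be the integral of $g(y,e(\,\cdot\,))$ against the conditional law of $\bz(T)$ given $\F_t$. Put $M_t\coloneqq E\int F_t\,d\kappa_t$. Then
\[
M_T=Eg(Y,e(\bz(T))),\qquad M_{-1}=E\bar g(Y).
\]

Fix $0\le t\le T$ and condition on $\F_{t-1}$. The coordinates of $\bz(t)$ are then independent, and $\bz(t)$ is independent of $\hx(t)$. If $\nu$ is the conditional law of $\hx(t)$, we thus have $\kappa_t=\kappa(\,\cdot\,|\bz(t))$ and $F_t=F(\,\cdot\,,\bz(t))$, where
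\begin{align*}
\kappa(B|\bz)&\coloneqq\int\rP\bigl(Y\in B\,\big|\,\hx(t)=x,\ \bz(t)=\bz\bigr)\,\nu(dx),\\
F(y,\bz)&\coloneqq E\bigl[g(y,e(\bz(T)))\,\big|\,\bz(t)=\bz\bigr].
\end{align*}
By Lemma~\ref{lem:prop}, each $\kappa(B|\,\cdot\,)$ and each $F(y,\,\cdot\,)$ has modulus $\psi_{T-t}$. The function $F$ is continuous, because $g$, $p$, and $\pi$ are. Moreover, $\kappa_{t-1}$ and $F_{t-1}$ are the averages of $\kappa_t$ and $F_t$ over $\bz(t)$. Lemma~\ref{lem:aux} in Appendix~\ref{app:aux} now gives
\[
|M_t-M_{t-1}|\le\min\bigl\{2N\psi_{T-t}(1/N)^2,\ 5\psi_{T-t}(N^{-1/3})^{1/2}\bigr\}\le8\delta_{T-t+1}(N).
\]
Summing over $t$ and applying \eqref{probe} to both $g$ and $\bar g$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\pi$, $V_t$, and $g_t$ from Proposition~\ref{prop:fix}. For every $\sigma\in\sM$, telescoping gives
\[
J_1(\sigma,\pi,\dots,\pi)=\int V_0\,d\mu_0+\sum_{t\ge0}\beta^tE\bigl[g_t(x_1(t),a_1(t),e_t)-V_t(x_1(t))\bigr].
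\]
By Assumption~A, Proposition~\ref{prop:dec} applies to $(1-\beta)g_t$. Replacing every $g_t$ by $\bar g_t$ thus changes the right-hand side by at most
\[
\mathcal{E}\coloneqq\frac{12}{1-\beta}\sum_{t\ge0}\beta^t\sum_{k=0}^t\delta_{k+1}(N)=\frac{12}{(1-\beta)^2}\sum_{k\ge0}\beta^k\delta_{k+1}(N).
\]
Consequently, $J_1(\sigma,\pi,\dots,\pi)\ge\int V_0\,d\mu_0-\mathcal{E}$ for every $\sigma$, while $J_1(\pi,\dots,\pi)\le\int V_0\,d\mu_0+\eta+\mathcal{E}$. By symmetry, every regret is at most $\eta+2\mathcal{E}$. The last assertion follows by dominated convergence, since $\delta_t(N)\to0$ for each $t$.
\end{proof}

\section{Examples}\label{example}

For power moduli, the bounds of Sections~\ref{sec3} and~\ref{sec4} agree.

\begin{corollary}
Let $\omega(r)=\min\{1,Lr^\theta\}$ with $L>0$ and $0<\theta\le1$. Then \eqref{rates} holds. It remains true if the supremum defining $\Delta_N^*(\omega)$ is restricted to games with finite state and action spaces.
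\end{corollary}

\begin{proof}
Put $\Lambda\coloneqq1+L$. Suppose first that $\theta=1$. Then $\Lambda r/(1+Lr)\le\varphi(r)\le\Lambda r$. The map on the left multiplies the odds $r/(1-r)$ by $\Lambda$. Hence
\[
\tfrac12\min\{1,\Lambda^tr\}\le\varphi_t(r)\le\min\{1,\Lambda^tr\}.
\]
Theorems~\ref{thm:lower} and~\ref{thm:upper} give $\Delta_N^*(\omega)\asymp\sum_t\beta^t\min\{1,\Lambda^{2t}/N\}$. Splitting this sum at $t=\log N/(2\log\Lambda)$ yields the first three cases.

Now let $\theta<1$ and $L_0\coloneqq\min\{1,L\}$. Then $L_0r^\theta\le\varphi(r)\le\Lambda r^\theta$, and so
\[
L_0^{1/(1-\theta)}r^{\theta^t}\le\varphi_t(r)\le\Lambda^{1/(1-\theta)}r^{\theta^t}.
\]
Up to constants, $\Delta_N^*(\omega)$ therefore lies between $S(1)$ and $S(1/6)$, where $S(a)\coloneqq\sum_t\beta^tN^{-a\theta^t}$. Let $t_0$ be the largest integer with $\theta^{t_0}\log N\ge1$. The terms with $t\ge t_0$ have a sum of order $\beta^{t_0}$. The earlier terms add up to at most $\beta^{t_0}\sum_{k\ge1}\beta^{-k}e^{-a\theta^{-k}}$, and this series converges. Thus $S(a)\asymp\beta^{t_0}\asymp(\log N)^{-\log\beta/\log\theta}$ for both values of $a$.
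\end{proof}

Two features of Theorem~\ref{thm:upper} cannot be removed. To see this, let $N\ge4$ and $\sX=\{1,\dots,4N\}$, let $\mu_0$ be uniform, and let the states never change. Both games below have modulus $\omega(r)=r$.

First, the mean-field equilibrium policy cannot take the place of $\pi$. Let $\sA=\{0,1\}$, $c(x,0,\mu)=\|\mu-\mu_0\|$, and $c(x,1,\mu)=\frac12$. The unique mean-field equilibrium policy always plays $0$. With $N$ agents we have $\|e_t-\mu_0\|\ge\frac34$, so its regret is at least $1/(4(1-\beta))$.

Second, the deviating agent cannot be allowed to observe $e_t$. Let the actions be the sets $B\subset\sX$ with $|B|\le N$, and let $c(x,B,\mu)=1-\mu(B)$. An agent who observes $e_t$ pays nothing. Under any Markov policy, $Ee_t(B)\le\frac1N+\frac14\le\frac12$. Against such deviations, every Markov profile has regret at least $1/(2(1-\beta))$.

\section{Conclusion}\label{conc}

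Under the hypotheses of \cite{SaBaRa18}, the Markov-Nash gap can vanish arbitrarily slowly. Under Assumption~A, the number of agents needed for a given accuracy is bounded in terms of the modulus and the discount factor alone. For Lipschitz and H\"older moduli, we have found the worst-case order of the gap.

Three questions remain. For a general modulus, we have not shown that the two bounds have the same order. The finite games of Theorem~\ref{thm:lower} grow quickly with $N$, and a fixed finite game may allow a better rate. Finally, we have not treated unbounded costs, for which a weighted total variation norm would be the natural setting.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesubsection.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesubsection.\arabic{equation}}

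\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

The conditional mean of $m_{t+1}$ is $f_t(m_t)$, where $f_t(m)\coloneqq(1-q_t)m+h_t(m)$ is nondecreasing. For $a\in[0,1]$, concavity of $\omega$ gives
\begin{equation}\label{grow}
f_t(ar_t)\ge a(1-q_t)\bigl(r_t+\omega(r_t)\bigr)\ge(a-q_t)r_{t+1}.
\end{equation}
The error $\zeta_{t+1}\coloneqq m_{t+1}-f_t(m_t)$ has conditional variance at most $1/N$. Hence $Z\coloneqq\sum_{t=1}^T|\zeta_t|/r_t$ satisfies
\[
E[Z|m_0]\le\frac{\omega_1}{16}\sum_{t\ge1}(1+\omega_1/2)^{-t}=\frac18.
\]
By Markov's inequality and the central limit theorem, the event $\{m_0\ge r_0,\ Z\le\frac14\}$ has probability at least some $c_2(\omega)>0$ for all large $N$. On this event, \eqref{hq}, \eqref{grow}, and induction give
\[
m_t\ge\Bigl(1-\sum_{l<t}q_l-\sum_{l=1}^t\frac{|\zeta_l|}{r_l}\Bigr)r_t\ge\frac{r_t}2,\qquad t\le T.
\]
Thus $Eh_t(m_t)^2\ge c_2\omega(r_t)^2/4$ for $t<T$. The lemma follows, because $r_{t+1}\le r_t+\omega(r_t)\le2\omega(r_t)/\omega_1$. \qed

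\subsection{Proof of Proposition~\ref{prop:fix}}\label{app:fix}

Choose $\eta'>0$ and $H\ge1$ with $(\eta'+\beta^H)/(1-\beta)\le\eta$. Let $\varrho\in\P(\sA)$ have full support.

Put $\K_0\coloneqq\{\mu_0^{\otimes N}\}$. Given a compact convex set $\K_t\subset\P(\sX^N)$, consider the laws on $\sX^N\times\sA^N$ whose first marginal lies in $\K_t$. They form a compact convex set, since $\sA$ is compact. Let $\K_{t+1}$ be its image under the weakly continuous kernel $\bigotimes_ip(\,\cdot\,|z_i,a_i,e(\bz))$. Every $\K_t$ is then compact and convex, and it contains the law of the configuration at time $t$ under every profile.

For $Q=(Q_t)_{t<H}\in\K\coloneqq\prod_{t<H}\K_t$, put $V_t^Q\coloneqq0$ and $\pi_t^Q(\,\cdot\,|x)\coloneqq\varrho$ when $t\ge H$. For $t<H$, define backward in time
\begin{align*}
\bar g_t^Q(x,a)&\coloneqq\int\Bigl[c(x,a,e(\bz))+\beta\int V_{t+1}^Q(y)\,p(dy|x,a,e(\bz))\Bigr]Q_t(d\bz),\\
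V_t^Q(x)&\coloneqq\min_a\bar g_t^Q(x,a),\\
\pi_t^Q(da|x)&\propto\bigl(\eta'+V_t^Q(x)-\bar g_t^Q(x,a)\bigr)^+\varrho(da).
\end{align*}
Integration of a bounded continuous function against a weakly continuous kernel preserves continuity, and so does minimization over a compact set \cite[Propositions~7.30 and~7.32]{BeSh78}. Hence $\bar g_t^Q$ and $V_t^Q$ are jointly continuous in $Q$ and their arguments. The normalizing constant of $\pi_t^Q$ is continuous, and it is positive because $\varrho$ has full support. Thus $\pi_t^Q(\,\cdot\,|x)$ is weakly continuous in $(Q,x)$.

It follows by induction on $t$ that the laws of the configurations under $(\pi^Q,\dots,\pi^Q)$ depend continuously on $Q$. This defines a continuous map of $\K$ into itself, which has a fixed point $Q$ by the Schauder-Tychonoff theorem. Take $\pi=\pi^Q$ and $V_t=V_t^Q$. For $t<H$, the function $\bar g_t-V_t$ is nonnegative, and it is at most $\eta'$ almost surely under $\pi_t(\,\cdot\,|x)$. For $t\ge H$, it lies in $[0,1]$. The choice of $\eta'$ and $H$ gives the claim. \qed

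\subsection{Auxiliary Lemma}\label{app:aux}
\setcounter{equation}{0}

The first bound below is a form of the generalization bound for total-variation stable algorithms in \cite{Bas16}. It gives no information when $\psi(1/N)\ge N^{-1/2}$. The second bound tends to zero for every modulus. Its proof combines smoothing with an estimate of transportation-information type (compare \cite{GuLeWuYa09}).

\begin{lemma}\label{lem:aux}
Let $\sX$ and $\sE$ be Polish spaces and let $\psi$ be a modulus. Let $\kappa$ be a stochastic kernel on $\sE$ given $\sX^N$, and let $F:\sE\times\sX^N\to[0,1]$ be continuous. Suppose that, for all $y,\bz,\bz'$,
\[
\|\kappa(\,\cdot\,|\bz)-\kappa(\,\cdot\,|\bz')\|\le\psi(d(\bz,\bz')),\qquad|F(y,\bz)-F(y,\bz')|\le\psi(d(\bz,\bz')).
\]
Let $Z\in\sX^N$ have independent coordinates, let $Y\sim\kappa(\,\cdot\,|Z)$, and let $Z'$ be a copy of $Z$ independent of $(Y,Z)$. Then
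\[
|EF(Y,Z)-EF(Y,Z')|\le\min\bigl\{2N\psi(1/N)^2,\ 5\psi(N^{-1/3})^{1/2}\bigr\}.
\]
\end{lemma}

\begin{proof}
Round $Y$ to the nearest of the first $n$ points of a dense sequence. This preserves the hypothesis on $\kappa$, and both expectations converge as $n\to\infty$. We may therefore assume that $\sE$ is finite. With $\kappa_y\coloneqq\kappa(y|\,\cdot\,)$ and $F_y\coloneqq F(y,\,\cdot\,)$, we must bound $|\sum_y\Cov(\kappa_y,F_y)|$. Covariances and norms refer to the law of $Z$.

Let $Z^i$ be $Z$ with its $i$th coordinate resampled. If $f$ and $G$ are bounded, and changing one coordinate changes $G$ by at most $a$, then
\begin{equation}\label{cov}
|\Cov(f,G)|\le a\sum_iE|f(Z)-f(Z^i)|.
\end{equation}
Indeed, the covariance is the sum of the expected products of the Doob martingale increments. The $i$th increment of $f$ is $E[f(Z)-f(Z^i)|Z_1,\dots,Z_i]$, and that of $G$ is bounded by $a$. Since $\sum_y|\kappa_y(Z)-\kappa_y(Z^i)|\le2\psi(1/N)$, the first bound follows.

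For the second bound, put $\delta\coloneqq N^{-1/3}$ and $f_y\coloneqq\sqrt{\kappa_y}$, so that $\sum_y\|f_y\|_2^2=1$. Obtain $\tilde Z$ from $Z$ by resampling each coordinate independently with probability $\delta$, and let $h_y(Z)\coloneqq E[f_y(\tilde Z)|Z]$. We use the orthogonal Efron-Stein decomposition $f_y=\sum_{S\subset\{1,\dots,N\}}f_{y,S}$ \cite[Section~8.3]{ODo14}. Here $f_{y,S}$ depends only on the coordinates in $S$ and has mean zero in each of them. Thus $h_y=\sum_S(1-\delta)^{|S|}f_{y,S}$, and $\sum_y\|h_y\|_2^2\le1$. Using $(\sqrt a-\sqrt b)^2\le|a-b|$ and Jensen's inequality, we get
\[
\sum_y\|f_y-h_y\|_2^2\le\sum_y\langle f_y,f_y-h_y\rangle=\frac12\sum_yE\bigl(f_y(Z)-f_y(\tilde Z)\bigr)^2\le\psi(\delta).
\]
Since $2k(1-\delta)^{2k}\le1/\delta$ for all $k\ge0$, we also have
\[
\sum_{y,i}E\bigl(h_y(Z)-h_y(Z^i)\bigr)^2=\sum_{y,S}2|S|(1-\delta)^{2|S|}\|f_{y,S}\|_2^2\le\frac1\delta.
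\]
The Cauchy-Schwarz inequality turns these estimates into
\begin{equation}\label{smooth}
\sum_y\|\kappa_y-h_y^2\|_1\le2\psi(\delta)^{1/2},\qquad\sum_{y,i}E\bigl|h_y^2(Z)-h_y^2(Z^i)\bigr|\le2\sqrt{N/\delta}.
\end{equation}

Finally, put $\ell\coloneqq\psi(\delta)/\delta$ and $G_y(\bz)\coloneqq\inf_{\bz'}\{F_y(\bz')+\ell d(\bz,\bz')\}\in[0,1]$. Minimizing separately for each set of altered coordinates shows that $G_y$ is upper semicontinuous, hence measurable. Changing one coordinate changes $G_y$ by at most $\ell/N$. Concavity gives $\psi(r)\le\psi(\delta)+\ell r$, and so $0\le F_y-G_y\le\psi(\delta)$. Write
\[
\Cov(\kappa_y,F_y)=\Cov(\kappa_y,F_y-G_y)+\Cov(\kappa_y-h_y^2,G_y)+\Cov(h_y^2,G_y).
\]
The first term is at most $\psi(\delta)E\kappa_y$ in absolute value. We bound the other two by \eqref{cov} and \eqref{smooth}. Since $N\delta^3=1$, this yields
\[
\Bigl|\sum_y\Cov(\kappa_y,F_y)\Bigr|\le\psi(\delta)+2\psi(\delta)^{1/2}+\frac{2\ell}{\sqrt{N\delta}}=3\psi(\delta)+2\psi(\delta)^{1/2}\le5\psi(\delta)^{1/2}.\qedhere
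\]
\end{proof}

\end{document}
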